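# Sharp Remainder Terms in Delsarte's Inequalities of Degree $k\le (n+1)/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal C$ be a binary code of length $n$ and size $M$, and let $1\le k\le (n+1)/2$. Let $q$ be the largest power of two dividing $2k$, and let $m$ be the distance from $M$ to the nearest multiple of $q$. We show that the $k$th Delsarte inequality holds with the remainder term $\frac{m(2k-m)}{(2k-1)M}\binom nk$, and that this is sharp for $n=2k-1$. When $k$ is sufficiently large in terms of $m$, we show for every $n\ge 2k-1$ that the best constant is attained by a code with $m$ words. The first result strengthens the 2-row $k$-column formulas for constant-weight codes.

## I. Introduction

Let $\mathcal F=\{0,1\}$, and let $\mathcal C\subseteq\mathcal F^n$ be a code with $M$ words. Write $MA_i$ for the number of ordered pairs of codewords at distance $i$, and $P_k(n;i)$ for the coefficient of $z^k$ in $(1-z)^i(1+z)^{n-i}$. Put
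$$R_k(\mathcal C)=\frac{M}{\binom nk}\sum_{i=0}^nP_k(n;i)A_i .$$
Delsarte's inequalities say that $R_k\ge0$, and for odd $M$ it is known that $R_k\ge1$. We ask for the best lower bound on $R_k$ that a congruence on $M$ can force.

Throughout, $q$ is the largest power of two dividing $2k$, $\|j\|_Q$ is the distance from $j$ to the nearest multiple of $Q$, and
$$m=\|M\|_q,\qquad \phi_k(t)=\frac{t(2k-t)}{2k-1}.$$

The earlier results are as follows. Delsarte's inequalities appear in his 1973 thesis [1]. In 1978, Best, Brouwer, MacWilliams, Odlyzko, and Sloane used remainder terms for odd $M$ and for $M\equiv2\pmod 4$ [2]. In 2011, Kang, Kim, and Toan reproved the odd case by looking at sums of $k$ columns of the code, and obtained in the same way their 2-row $k$-column formulas for constant-weight codes [3]. In 2026, Chen, Zhu, and Long [5] and, independently, Tseng and Yu [6] attached an inequality to every subspace of $\mathcal F^n$. Liu extended it to integer convolution kernels [7]. For a subspace whose nonzero words all have weight $k$, that inequality gives at best $R_k\ge m(q-m)/(q-1)$.

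We prove that
$$R_k(\mathcal C)\ge\phi_k(m)\qquad\text{whenever } n\ge2k-1, \tag{1}$$
and that equality occurs for $n=2k-1$. This is new when $m\ge3$ and $k$ is not a power of two. We then prove that if $k\ge k_0(m)$ and $n\ge2k-1$, no code has smaller $R_k$ than the best code of length $n$ with exactly $m$ words. For a single large $k$, this extends the inequality of [2] from $m=2$ to every $m$. We do not estimate $k_0(m)$, and we claim no new entries in the tables of codes.

Section II fixes notation and recalls the known remainder terms. Section III proves (1), and Section IV treats large $k$. Section V turns to constant-weight codes.

## II. Delsarte's inequalities and sums of columns

### A. Signed codes

A *signed code* of length $n$ is a function $f:\mathcal F^n\to\mathbb Z$. Its *size* is $\sum f(x)$, and $\|f\|=\sum|f(x)|$. A nonnegative signed code is a *list*, that is, a code in which words may be repeated. We write $\delta_x$ for the code $\{x\}$ and $e_i$ for the $i$th unit vector. For a set $S$ of coordinates, put
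$$\chi_x(S)=(-1)^{\sum_{i\in S}x_i},\qquad \hat f(S)=\sum_xf(x)\chi_x(S).$$
We call the functions $\chi_x$ *characters*. If a list of size $M$ is written as the rows of a matrix, and $X(S)$ is the weight of the sum of the columns in $S$, then $\hat f(S)=M-2X(S)$.

Let $R_k(f)$ be the mean of $\hat f(S)^2$ over all $k$-sets $S$. Expanding the square shows that this agrees with the definition in Section I. Let $R_k(f,Y)$ be the same mean over the $k$-subsets of $Y$. Then $R_k(f)$ is the average of $R_k(f,Y)$ over all $Y$ of any fixed size at least $k$.

If $n=2k-1$, we may append a parity check to every word. The transform then takes the same value on a $k$-set and on its complement, so $R_k$ does not change.

**Lemma 1.** *Let $g$ be a signed code of length $2k-1$ or $2k$ with no two complementary words in its support. Then*
$$\Big|R_k(g)-\sum g(x)^2\Big|\le\frac{\|g\|^2-\sum g(x)^2}{2k-1}.$$
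*In particular, $R_k(g)\ge\phi_k(\|g\|)$.*

*Proof.* We may assume that the length is $2k$. If $d(x,y)=i$, the mean of $\chi_x\chi_y$ over $k$-sets is $P_i(2k;k)/\binom{2k}{i}$. This is $0$ for odd $i$, and $(-1)^j\binom kj/\binom{2k}{2j}$ for $i=2j$. For $1\le j\le k/2$,
$$\binom kj\Big/\binom{2k}{2j}=\prod_{l=1}^j\frac{2l-1}{2k-2l+1}\le\frac1{2k-1},$$
and the ratio is unchanged by $j\mapsto k-j$. This gives the first claim. The second follows from $\sum g(x)^2\ge\|g\|$. ∎

The next lemma shows that, for long lists, only the size modulo $q$ matters.

**Lemma 2.** *Let $g$ be a signed code of length $n\ge2k-1$. For every sufficiently large $M$ congruent modulo $q$ to the size of $g$, there is a list $f$ of size $M$ with $\hat f=\hat g$ on all $k$-sets.*

*Proof.* The signed code $u=\sum_i\delta_{e_i}-(n-2k)\delta_0$ has size $2k$, and the constant function $1$ has size $2^n$. Both transforms vanish on $k$-sets. Since $\gcd(2k,2^n)=q$, some $g+au+b$ with integers $0\le a<2^n$ and $b$ has size $M$. It is nonnegative when $M$ is large. ∎

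### B. Known remainder terms

**Theorem 3** ([2]; see also [4, Theorem 6]). *If $M$ is odd, then $R_k(\mathcal C)\ge1$. If $M\equiv2\pmod4$, there is a $t\in\{0,\dots,n\}$ such that $R_k(\mathcal C)\ge2+2P_k(n;t)/\binom nk$.*

The next theorem is [6, Theorem 7]; see also [5]. We include the proof because we need it for signed codes.

**Theorem 4.** *Let $W$ be a family of $Q$ sets of coordinates, closed under symmetric difference. If $f$ is a signed code of size $M$ and $t=\|M\|_Q$, then*
$$\sum_{\emptyset\ne S\in W}\hat f(S)^2\ge t(Q-t).$$

*Proof.* Divide the words $x$ into $Q$ classes according to the restriction of $\chi_x$ to $W$. Let $N_1,\dots,N_Q$ be the sums of $f$ over the classes, and write $M=aQ+b$ with $0\le b<Q$. By Parseval's identity, the left side is
$$Q\sum N_i^2-M^2=Q\sum(N_i-a)^2-b^2\ge Qb-b^2=t(Q-t).\qquad∎$$

**Remark 5.** Let $n\ge2k-1$. Repeating the simplex code of length $q-1$ exactly $2k/q$ times gives a family $W$ with $Q=q$ whose nonempty members are $k$-sets. Averaging over permutations of the coordinates gives
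$$R_k(f)\ge \frac{m(q-m)}{q-1}. \tag{2}$$
No larger family of this kind exists, since counting incidences shows that $Q/2$ divides $(Q-1)k$.

## III. A remainder term for all lengths $n\ge2k-1$

We first find one $k$-set on which $|\hat f|\ge m$. We then show that this single value controls the mean over all $k$-sets. The first step is a polynomial argument of Chevalley–Warning type, as in [8].

**Lemma 6.** *If $f$ is a signed code of length $n\ge2k-1$ and size $M$, then $\hat f(S)\equiv M\pmod q$ for some $k$-set $S$.*

*Proof.* After reducing its values modulo $q$, we may assume that $f$ is a list. Put $h=q/2$. We need a $k$-set with $h\mid X(S)$. By Lucas' theorem, for $t\ge0$ the number $\binom{t+h-1}{h-1}$ is odd exactly when $h\mid t$. Consider
$$\Phi(S)=\binom{X(S)+h-1}{h-1}=\sum_{l=0}^{h-1}\binom{h-1}{l}\binom{X(S)}{l}.$$
Here $\binom{X(S)}{l}$ is the $l$th elementary symmetric function of the entries of the column sum. Modulo $2$, therefore, $\Phi$ is a multilinear polynomial of degree less than $h$ in the indicator vector of $S$, with constant term $1$.

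Sum $\Phi$ over the $k$-subsets of a fixed set of $k+h-1\le n$ coordinates. A monomial of degree $l<h$ in these coordinates contributes $\binom{k-l+h-1}{h-1}$. As $h\mid k$, this is odd exactly when $l=0$. So the sum is odd, and some $\Phi(S)$ is odd. ∎

Now let $k\ge2$. Let $f$ be a signed code of length $k$ supported on a *parity class* $E$, meaning the set of all even-weight words or of all odd-weight words. Define
$$\nu(f)=\min_{c\in\mathbb Z}\sum_{x\in E}|f(x)-c|,\qquad \Delta_k(f)=\binom{2k}{k}^{-1}\sum_{Z\subseteq\{1,\dots,k\}}\binom k{|Z|}\hat f(Z)^2 .$$
Thus $\Delta_k(f)$ is the value of $R_k$ after $k$ zeros are appended to every word. By Lemma 1,
$$\Delta_k(f)\ge\phi_k(\|f\|). \tag{3}$$

For $x=(x_2,\dots,x_k)$, put $f_0(x)=f(0,x)$ and $f_1(x)=f(1,x)$. For $2\le j\le k$, put
$$g_j(x)=f_0(x)-f_1(x+e_j).$$
Write $g_j=g_{j0}+g_{j1}$, where $g_{j0}$ is supported on $x_j=0$ and $g_{j1}$ on $x_j=1$. Each of these signed codes has length $k-1$ and is supported on a parity class.

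**Lemma 7.** *For $k\ge3$ we have $(2k-1)\Delta_k(f)=k\Sigma_1+\Sigma_2$, where*
$$\Sigma_1=\Delta_{k-1}(f_0)+\Delta_{k-1}(f_1),\qquad \Sigma_2=\sum_{j=2}^k\big[\Delta_{k-1}(g_{j0})+\Delta_{k-1}(g_{j1})\big].$$

*Proof.* Given $Z$, let $Z'=Z\setminus\{1\}$, and let $t$ count the $j\ge2$ for which $Z$ contains exactly one of $1$ and $j$. Then $\binom k{|Z|}=\binom kt$ and $\binom{k-1}{|Z'|}=\binom{k-1}t$. Multiply the identity
$$k\binom kt=k\binom{k-1}t+t\binom kt$$
by $\hat f(Z)^2$ and sum over $Z$. With $L=2\binom{2k-2}{k-1}$, the left side gives $L(2k-1)\Delta_k(f)$. Since $\hat f(Z)=\hat f_0(Z')\pm\hat f_1(Z')$, the first term on the right gives $Lk\Sigma_1$.

If $Z$ contains exactly one of $1$ and $j$, and $U=Z\setminus\{1,j\}$, then $\hat f(Z)=\hat g_j(Z')=\hat g_{j0}(U)\pm\hat g_{j1}(U)$. Each sign occurs once for each $U$. So the last term gives
$$2\sum_j\sum_U\binom k{|U|+1}\big[\hat g_{j0}(U)^2+\hat g_{j1}(U)^2\big].$$
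Adding $j$ to $U$ changes neither square, so this equals $L\Sigma_2$ by Pascal's rule. ∎

Put $\psi_k(t)=\phi_k(\min\{t,k/2\})$ for $t\ge0$. This function is nondecreasing and concave, with $\psi_k(0)=0$ and $\psi_k(1)=1$. In particular it is subadditive.

**Proposition 8.** *If $k\ge2$ and $f$ is supported on a parity class of $\mathcal F^k$, then $\Delta_k(f)\ge\psi_k(\nu(f))$.*

*Proof.* We use induction on $k$. If $k=2$ and $f$ has values $a,b$ on $E$, then $\Delta_2(f)=[(a+b)^2+2(a-b)^2]/3$. This is at least $1$ when $a\ne b$, as required. Now let $k\ge3$, and put $\nu=\nu(f)$ and $\theta=(k-1)/2$.

Suppose first that $\nu<3\theta$. As $\nu$ is an integer, this gives $\nu\le2^{k-2}$. On $E$, write $f=c+g$ with $\|g\|=\nu$. The transforms of $f$ and $g$ differ only at the empty set and the full set, where
$$|\hat f|=|2^{k-1}c+\hat g(\emptyset)|\ge|\hat g(\emptyset)|=|\hat g|.$$
By (3) and $\nu\le3k/2$, we get $\Delta_k(f)\ge\Delta_k(g)\ge\phi_k(\nu)\ge\psi_k(\nu)$.

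From now on $\nu\ge3\theta$, and we must prove
$$(2k-1)\Delta_k(f)\ge 3k^2/4. \tag{4}$$
Each coordinate cuts $E$ into two halves. Suppose that, for every coordinate, $f$ is constant on one of the halves. Halves belonging to different coordinates intersect, so the constants agree. Hence $f=c+\alpha\delta_x$ on $E$, with $|\alpha|\ge\nu\ge k$. Omitting the empty and full sets gives $\Delta_k(f)\ge\alpha^2\big(1-2/\binom{2k}k\big)\ge k^2/2$, and (4) follows.

Otherwise, after permuting coordinates and translating, we may assume that $\nu_0=\nu(f_0)$ and $\nu_1=\nu(f_1)$ satisfy $\nu_0\ge\nu_1\ge1$. Put
$$B=\psi_{k-1}(\theta)=\frac{3(k-1)^2}{4(2k-3)}.$$
Then $B\le k/2$. Also $(2k+1)B\ge3k^2/4$, because $(2k+1)(k-1)^2=k^2(2k-3)+1$.

Each of $g_{j0},g_{j1}$ vanishes on half of its parity class, so its value of $\nu$ equals its norm. By induction and subadditivity,
$$\Sigma_1\ge\psi_{k-1}(\nu_0)+\psi_{k-1}(\nu_1),\qquad \Sigma_2\ge\sum_j\psi_{k-1}(\|g_j\|).$$

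*Case 1: $\nu_1\ge\theta$.* Then $\Sigma_1\ge2B$. Let $f^v$ be the translate of $f$ by an even-weight word $v$. Since $v$ is the sum of the words $e_1+e_j$ with $j\ge2$ and $v_j=1$, we have
$$\|f-f^v\|\le\sum_{j\ge2,\ v_j=1}2\|g_j\|.$$
The mean of the left side over $v$ equals the mean of $\sum_{x\in E}|f(x)-f(y)|$ over $y\in E$, which is at least $\nu$. Hence $\sum_j\|g_j\|\ge\nu$, and so $\Sigma_2\ge B$. Thus $k\Sigma_1+\Sigma_2\ge(2k+1)B$.

In the remaining cases $\nu_1<\theta$. Let $c_0,c_1$ be constants attaining $\nu_0,\nu_1$. On its parity class, $f_0$ is at distance at least $\nu-\nu_1$ from the constant $c_1$. Hence $\|g_j\|\ge\nu-2\nu_1\ge\theta$ for every $j$, and $\Sigma_2\ge(k-1)B$.

*Case 2: $\nu_0\ge\theta>\nu_1$.* Then $k\Sigma_1+\Sigma_2\ge k(B+1)+(k-1)B\ge(2k+1)B$.

*Case 3: $\nu_0<\theta$.* Then $k\ge4$ and $\Sigma_1\ge2$. For $k=4$, we get $k\Sigma_1+\Sigma_2\ge8+3\cdot\frac{27}{20}>12$, which is (4).

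Let $k\ge5$. Since $\nu>\nu_0+\nu_1$, we have $c_0\ne c_1$. So each of $g_{j0},g_{j1}$ is nonzero on at least $2^{k-3}-\nu_0-\nu_1$ words. This number is at least $\theta$: for $k=5$ we have $\nu_0=\nu_1=1$, and for $k\ge6$ we have $2^{k-3}\ge3\theta$. Therefore $k\Sigma_1+\Sigma_2\ge2k+2(k-1)B\ge(2k+1)B$.

In every case, Lemma 7 gives (4). ∎

**Proposition 9.** *Let $k\ge2$, and let $f$ be a signed code of length $2k$ supported on words of even weight. Then, for every $k$-set $S$,*
$$R_k(f)\ge\psi_k\big(\|\hat f(S)\|_{2^{k-1}}\big).$$

*Proof.* Take $S=\{1,\dots,k\}$, and let $\sigma$ be a bijection from $S$ to its complement. For $p\in\mathcal F^k$, let $f_\sigma(p)$ be the sum of $f(x)\chi_x(S)$ over all $x$ with $x_i+x_{\sigma(i)}=p_i$ for every $i\in S$. Then $f_\sigma$ is supported on words of even weight, and
$$\hat f_\sigma(Z)=\hat f\big((S\setminus Z)\cup\sigma(Z)\big).$$
For random $\sigma$, the set $\sigma(Z)$ is uniform among $\binom k{|Z|}$ possibilities. So $R_k(f)$ is the mean of $\Delta_k(f_\sigma)$. Each $f_\sigma$ has size $\hat f(S)$, whence $\nu(f_\sigma)\ge\|\hat f(S)\|_{2^{k-1}}$. Now apply Proposition 8. ∎

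**Theorem 10.** *Let $k\ge1$ and $n\ge2k-1$. Every signed code $f$ of length $n$ and size $M$ satisfies $R_k(f)\ge\phi_k(m)$. In particular, every code satisfies*
$$\sum_{i=1}^nP_k(n;i)A_i\ge\left(\frac{m(2k-m)}{(2k-1)M}-1\right)\binom nk .$$
*For $n=2k-1$, equality holds for some code of size $M$ if $1\le M\le q/2$ or $k2^k\le M\le4^{k-1}/k$. It holds for some list of every sufficiently large size.*

*Proof.* By averaging over sets $Y$, we may assume that $n=2k-1$. If $k$ is a power of two, then $q=2k$ and the inequality is (2). Otherwise $k\ge3q/2$, so $m\le k/3$ and $q\mid2^{k-1}$. Lemma 6 gives a $k$-set $S$ with $\|\hat f(S)\|_{2^{k-1}}\ge m$. Append a parity check and apply Proposition 9 to get $R_k(f)\ge\psi_k(m)=\phi_k(m)$.

We turn to equality. Any $t$ words in a ball of radius $1$ are at mutual distance $2$ once a parity check is appended. They therefore have
$$R_k=t-\frac{t(t-1)}{2k-1}=\phi_k(t).$$
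This settles $M\le q/2$. In general, choose $t\in\{m,2k-m\}$ with $t\equiv M\pmod q$. Then $\phi_k(t)=\phi_k(m)$, and Lemma 2 gives the claim about lists.

Finally, let $k2^k\le M\le4^{k-1}/k$. Since $\gcd(2k,2^k)=q$, we can write $M=t+2ka+2^kb$ with $a\ge0$ and $0\le b<k$. The transforms of a ball of radius $1$ and of a $k$-dimensional subcube vanish on $k$-sets. So it suffices to take a disjoint union of $b$ parallel subcubes, $a$ balls, and $t$ words from one more ball. The balls can be chosen one at a time, because fewer than $M$ words meet fewer than $2kM\le2^n$ balls. ∎

## IV. The exact remainder term for large $k$

Let $\rho(n,k,m)$ be the least value of $R_k$ on codes of length $n$ with exactly $m$ words. The mean of $R_k$ over these codes is $m-m(m-1)/(2^n-1)$, so $\rho(n,k,m)\le m$. By Theorem 10, the best constant at any length $n\ge2k-1$ lies between $\phi_k(m)$ and $\rho(n,k,m)$. We show that the upper value is correct for large $k$.

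A *pairing* is a partition of $2k$ coordinates into pairs. Its *cube* consists of the $2^k$ sets that contain one element of each pair. The fact that random cubes sample the $k$-sets well is due to Amireddy, Behera, Srinivasan, and Sudan [9, Lemma 3.5]. The end of the next proof rederives the weak form of it that we need.

**Lemma 11.** *Fix $K$, and let $k$ be sufficiently large. Let $G$ be the restriction to $k$-sets of the transform of a signed code of length $2k$. If $G\ne0$ and $|G|\le K$, then $|\mathbb E[G\chi_x]|\ge3/4$ for some $x$.*

*Proof.* On a cube, each character is a Walsh function up to sign. So the Walsh coefficients of $G$ on a cube are integers, and at most $K^2$ of them are nonzero. Choose a pairing with the largest number $l\ge1$ of nonzero coefficients. Choose $t<l$ of its pairs on which the $l$ frequencies are already distinct, and let $Z$ be the set of remaining coordinates. If $T$ contains one element of each chosen pair and $U$ is a $(k-t)$-subset of $Z$, write
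$$G(T\cup U)=\sum_\omega\omega(T)H_\omega(U),$$
where $\omega$ runs over the Walsh functions of the $t$ pairs.

On the cube of the given pairing of $Z$, there are $l$ functions $H_\omega$ with exactly one nonzero coefficient. Suppose that these $l$ functions have this property for some pairing of $Z$. Then they have no zeros on its cube. Rearranging two pairs gives a cube that meets the old one, so each of them still has a nonzero coefficient. By the maximality of $l$, each has exactly one. Such rearrangements connect all pairings of $Z$.

Hence some $H=H_\omega$ is a nonzero integer multiple of a Walsh function on every cube of $Z$. For distinct $a,b\in Z$, the ratio $s_{ab}=H(V\cup\{a\})/H(V\cup\{b\})$ is then $\pm1$. It is unchanged when one element of $V$ is exchanged, since the four sets involved form a face of a cube. So $s_{ab}$ does not depend on $V$, and $s_{ab}s_{bc}=s_{ac}$. It follows that $H=\alpha\chi_y$ for some word $y$ and some nonzero integer $\alpha$.

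Let $J$ equal $\omega(T)\chi_y(U)$ on the sets $T\cup U$, and $0$ on all other $k$-sets. The indicator of the sets $T\cup U$ is the product of $(1-\chi_{e_a+e_b})/2$ over the $t$ chosen pairs. So $J$ is an average of functions $\pm\chi_x$. Moreover
$$|\mathbb E[GJ]|=|\alpha|\,2^t\binom{2k-2t}{k-t}\Big/\binom{2k}k\ge2^{-t}.$$
Thus $p=|\mathbb E[G\chi_x]|\ge2^{-K^2}$ for some $x$.

Let $I$ be the mean of $u=G\chi_x$ on a random cube. It is an integer, so $p\le\mathbb E I^2$. Also $\mathbb EI^2=\mathbb E[u\cdot\Pi u]$, where $\Pi$ is the symmetric stochastic matrix
$$\Pi(S,S')=2^{-k}\binom k{|S\setminus S'|}^{-1}.$$
We have $\operatorname{tr}\Pi^2=(k+1)4^{-k}\binom{2k}k=O(\sqrt k)$. The matrix $\Pi$ is scalar on each eigenspace of the Johnson scheme, and every eigenspace other than the constants has dimension at least $2k-1$. So its eigenvalues on these spaces are $O(k^{-1/4})$, and
$$p\le p^2+O(K^2k^{-1/4}).$$
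For large $k$, this and $p\ge2^{-K^2}$ force $p\ge3/4$. ∎

From here to the end of the proof of Theorem 15, $m\ge2$ is fixed and $k$ is sufficiently large in terms of $m$. We let $f$ be a signed code of length $n\ge2k-1$ whose size satisfies $\|M\|_q=m$. Since $q\ge4$, the number $k$ is even. Complementary words then give the same character on $k$-sets, and we identify them. Put
$$N=2k-1,\qquad \varepsilon=m^2/N,$$
and fix $r$ with $2^r>2m$.

Let $|Y|\ge k+2m$. A *model* on $Y$ is a signed code $g$ on $Y$ such that $g$ or $-g$ is a list of $m$ words and $\hat f\equiv\hat g\pmod{2^r}$ on all $k$-subsets of $Y$.

**Lemma 12.** *A set has at most one model.*

*Proof.* Let $h$ be the difference of two models. Since $\|h\|\le2m<2^r$, we have $\hat h=0$ on $k$-sets. As $k$ is large, there is a set $D$ of $2m$ coordinates on which each word in the support of $h$ is constant. Take the representatives that vanish on $D$, and choose a set $W$ of fewer than $2m$ other coordinates on which they are distinct.

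Choose $D'\subseteq D$ with $|D'|=|W|$, and a set $U$ of $k-|W|$ coordinates outside $W\cup D'$. For each $T\subseteq W$, complete $T\cup U$ to a $k$-set using elements of $D'$. This gives $\sum_xh(x)\chi_x(U)\chi_x(T)=0$ for all $T\subseteq W$, so $h=0$. ∎

**Lemma 13.** *If $|Y|=N$ and $R_k(f,Y)<m+1$, then $Y$ has a model with $m$ distinct words.*

*Proof.* Restrict the words to $Y$ and append a parity check. Let $G(S)$ be the residue of least absolute value of the transform at $S$, modulo $2^{k-1}$. Since $\psi_k(m+2)>m+1$, Proposition 9 gives $|G|\le m+1$.

The even-weight words supported inside a $k$-set $S$ have transform $2^{k-1}$ at $S$ and at its complement, and $0$ at all other $k$-sets. Hence $G$ is again the transform of a signed code.

Apply Lemma 11 repeatedly with $K=3m+2$, each time subtracting $\pm\chi_x$. Each step lowers the mean square by at least $1/2$, so we reach zero in at most $2m+1$ steps. Thus $G=\hat g$ on the $k$-subsets of $Y$, where $g$ is a signed code on $Y$ with $\|g\|\le2m+1$ and $R_k(g)<m+1$. Lemma 1 now gives $\|g\|\le m+1$.

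By Lemma 6, applied to $f-g$ on $Y$, the size of $g$ is congruent to $M$ modulo $q$. So this size has absolute value at least $m$, and $\|g\|\equiv m\pmod2$. Therefore $g$ or $-g$ is a list of $m$ words. A repeated word would give $R_k(g)\ge m+2-\varepsilon$ by Lemma 1. ∎

The next lemma, and the way we use it, follow the sewing argument for Reed–Muller testing in [10].

**Lemma 14.**

*(a) Let $|Y|\ge k+r$, and let $h$ be a signed code. If $\hat h\equiv0\pmod{2^r}$ on the $k$-subsets of $Y\setminus\{y\}$ for $r$ elements $y\in Y$, then the same holds on $Y$.*

*(b) Let $|Y|>N$. If $Y\setminus\{y\}$ has a model for $m+r$ elements $y\in Y$, then $Y$ has a model.*

*Proof.* (a) Let $S$ be a $k$-subset of $Y$ containing all $r$ elements. Pair them with $r$ elements of $Y\setminus S$. Exchanges within the pairs produce $2^r$ sets, over which every character sums to $0$ or $\pm2^r$. On all of these sets other than $S$, we know that $\hat h\equiv0$. Hence $\hat h(S)\equiv0$.

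(b) Call the models $g_y$. Normalize all words to vanish at a coordinate different from the $m+r$ given elements. Fix one of these elements, $y_0$. Choose a set $W$ of at most $m-1$ coordinates that separates the distinct words of $g_{y_0}$. At least $r$ of the given elements $y$ lie outside $W\cup\{y_0\}$.

For such $y$, Lemma 12 shows that $g_y$ and $g_{y_0}$ have the same restriction to $Y\setminus\{y,y_0\}$. Extend each word of $g_y$ to $Y$ by copying the entry at $y$ from the word of $g_{y_0}$ with the same entries on $W$. The result is determined by $g_{y_0}$ and the restriction of $g_y$ to $W\cup\{y_0\}$. By Lemma 12, that restriction does not depend on $y$. So one signed code extends all these $g_y$, and by (a) it is a model on $Y$. ∎

**Theorem 15.** *For every $m\ge2$ there is a $k_0(m)$ with the following property. If $k\ge k_0(m)$, $n\ge2k-1$, and $f$ is a signed code of length $n$ and size $M$ with $\|M\|_q=m$, then*
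$$R_k(f)\ge\rho(n,k,m).$$
*If equality holds, then $\hat f$ or $-\hat f$ agrees on all $k$-sets with the transform of a code with $m$ words.*

*Proof.* We may assume that $R_k(f)\le m$. Let $Y$ be a random $N$-set, and call it *heavy* if $R_k(f,Y)\ge m+1$. By Theorem 10, $R_k(f,Y)\ge m-\varepsilon$ for every $Y$. So $Y$ is heavy with probability at most $\varepsilon$. Let $\eta$ be the probability that $Y$ has no model. By Lemma 13 such sets are heavy, so $\eta\le\varepsilon$.

Put $c=3^{m+r}$. We use the following observation twice. Delete random elements from a set one at a time, going from size at most $2t$ down to size $t\ge k$. Suppose that the set starts with some property, and that at each step fewer than $m+r$ deletions destroy it. Then the property survives with probability at least $(1-(m+r)/t)^t\ge1/c$.

*Step 1: finding $m$ words.* Let $Y_0$ be a second, independent random $N$-set. Given its size, $Y_0\cup Y$ is uniformly distributed. By Lemma 14(b) and the observation, it has no model with probability at most $c\eta$. So we can fix a set $Y_0$ that is not heavy and for which this probability, taken over $Y$, is at most $2c\eta$.

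The model on $Y_0$ has distinct words $x_1,\dots,x_m$. If $Y_0\cup\{y\}$ has a model, it extends the model on $Y_0$ by Lemma 12, and so it defines an entry of each $x_i$ at $y$. Otherwise let these entries be $0$. This gives a signed code $g=\pm\sum\delta_{x_i}$ of length $n$. By Lemma 12, a model on $Y_0\cup Y$ must be the restriction of $g$.

Call a set *bad* if $\hat f\not\equiv\hat g\pmod{2^r}$ on one of its $k$-subsets, and put $\beta=\Pr(Y\text{ is bad})$. We have shown that $\beta\le2c\eta$. Note that every set with no model is bad.

*Step 2: coincidences on bad sets.* For $i<j$, consider the set of coordinates where $x_i$ and $x_j$ agree, and the set where they differ. Let $D$ be one of these $m(m-1)$ sets. If $Y\cap D=\emptyset$, two words of $g$ coincide on $Y$, so $Y$ is heavy or bad by Lemmas 12 and 13. Hence $\Pr(Y\cap D=\emptyset)\le(1+2c)\varepsilon$. Put $\gamma=((1+2c)\varepsilon)^{1/5}$. We claim that
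$$\Pr(Y\text{ is bad and }Y\cap D=\emptyset)\le c\beta\gamma. \tag{5}$$

Draw the elements of $Y$ one at a time, and let $Y'$ consist of the first $3k/2$. By Lemma 14(a) and the observation, given any bad $Y$, the set $Y'$ is bad with probability at least $1/c$. So the left side of (5) is at most $c\Pr(Y'\text{ is bad and }Y\cap D=\emptyset)$. Also $\Pr(Y'\text{ is bad})\le\beta$.

The conditional probabilities of avoiding $D$ at successive draws are nonincreasing, and at least $N/5$ draws follow $Y'$. So, given any $Y'$ that avoids $D$, the set $Y$ avoids $D$ with probability at most $\Pr(Y\cap D=\emptyset)^{1/5}\le\gamma$. This proves (5).

*Step 3: comparison.* If $Y$ is not bad, then $|\hat f|\ge|\hat g|$ on its $k$-subsets, because $|\hat g|\le m<2^{r-1}$. If $Y$ is bad, we use $R_k(f,Y)\ge m-\varepsilon$, with an extra $1$ when $Y$ has no model. By Lemma 1,
$$R_k(g,Y)\le m+\varepsilon+2\,\#\{D:Y\cap D=\emptyset\},$$
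where the sets $D$ are counted with multiplicity. Averaging over $Y$ and using (5), we obtain
$$R_k(f)-R_k(g)\ge\eta-(2\varepsilon+2m^2c\gamma)\beta\ge\eta/2 .$$
The last step holds for large $k$, since $\beta\le2c\eta$ and $\varepsilon,\gamma\to0$ independently of $n$. Thus $R_k(f)\ge R_k(g)\ge\rho(n,k,m)$.

In the case of equality, $\eta=\beta=0$. Then $\hat f\equiv\hat g\pmod{2^r}$ and $|\hat f|=|\hat g|$ on every $k$-set, so $\hat f=\hat g$ there. ∎

**Remark 16.** For $m\le1$, Theorem 10 is already exact at every length $n\ge2k-1$. For each value of $q$, Theorem 15 covers all other residues of $M$ for all but finitely many $k$. So the two theorems give the best constant, for every residue and every $n\ge2k-1$, on a set of $k$ of density one.

For fixed even $k$, the polynomial $P_k(n;x)$ is negative only between its extreme zeros. These lie within $O(\sqrt n)$ of $n/2$, where $P_k(n;x)=O(n^{k/2})$. Hence $\rho(n,k,m)=m-O(n^{-k/2})$ as $n\to\infty$.

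**Example 17.** Some restriction on $k$ is needed in Theorem 15. Let $k=m\ge4$ be a power of two, and let $n$ be even. The signed code $\sum_{i\le n/2}\delta_{e_i}-(n/2-k)\delta_0$ has size $k$ and transform $k-2|S\cap\{1,\dots,n/2\}|$. Therefore
$$R_k=m-\frac{k(k-1)}{n-1},$$
which is less than $\rho(n,k,m)$ for large $n$. By Lemma 2, this value is attained by lists. We do not know the best constant for general $n$ when $m\ge3$ and $k<k_0(m)$.

## V. Consequences for constant-weight codes

Let $\mathcal C$ be an $(n,d,w)$ constant-weight code of size $M$, with $d$ even. Put $P_k^-(n;x)=\frac12\big[\binom nk-P_k(n;x)\big]$. Counting rows and pairs of rows as in [3] gives
$$\sum_{|S|=k}X(S)=MP_k^-(n;w),\qquad 2\sum_{|S|=k}X(S)\big(M-X(S)\big)=M\sum_{i=d/2}^wP_k^-(n;2i)A_{2i}. \tag{6}$$
The sum of all columns is a constant vector, so the degrees $k$ and $n-k$ carry the same information. The restriction $k\le(n+1)/2$ therefore loses nothing here.

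**Proposition 18.** *For $1\le k\le(n+1)/2$ and every integer $j$,*
$$\sum_{i=d/2}^wP_k^-(n;2i)A_{2i}\le2(M-j)P_k^-(n;w)+\frac{j^2-\phi_k(\|j\|_q)}{2M}\binom nk .$$

*Proof.* Add $(j-M)\delta_0$ to $\mathcal C$. The resulting signed code has size $j$ and transform $j-2X(S)$. By Theorem 10, the mean of $(j-2X(S))^2$ is at least $\phi_k(\|j\|_q)$. Now substitute
$$4X(M-X)=4(M-j)X+j^2-(j-2X)^2$$
into (6). ∎

**Remark 19.** Take $j=2\big\lfloor MP_k^-(n;w)/\binom nk\big\rfloor+1$ and replace $\phi_k(\|j\|_q)$ by $1$. This gives the 2-row $k$-column formula of [3]. Since this $j$ is odd, Proposition 18 always implies that formula. It is strictly stronger unless $j\equiv\pm1\pmod q$.

**Example 20.** It is shown in [3] that a $(27,12,12)$ code has at most $139$ words. Suppose that $M=139$, and take $k=12$. Then $q=8$, $P_{12}(27;12)=-1452$, and $\binom{27}{12}=17383860$. Remark 19 gives $j=139$, so $\|j\|_8=3$. For the mean of $(139-2X(S))^2$, the formula of [3] gives the lower bound $1$, and the subspace inequality (2) gives $15/7$. Theorem 10 gives $63/23$.

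## References

[1] P. Delsarte, "An algebraic approach to the association schemes of coding theory," *Philips Res. Rep. Suppl.*, no. 10, 1973.

[2] M. R. Best, A. E. Brouwer, F. J. MacWilliams, A. M. Odlyzko, and N. J. A. Sloane, "Bounds for binary codes of length less than 25," *IEEE Trans. Inf. Theory*, vol. 24, pp. 81–93, 1978.

[3] B. G. Kang, H. K. Kim, and P. T. Toan, "Improved linear programming bounds on sizes of constant-weight codes," arXiv:1108.5104, 2011.

[4] H. K. Kim and P. T. Toan, "Improved semidefinite programming bound on sizes of codes," arXiv:1212.3467, 2012.

[5] Z. Chen, L. Zhu, and F. Long, "A cutting-plane method for exact-size code bounds, with fifteen new upper bounds for binary codes," Zenodo preprint, doi:10.5281/zenodo.23599648, 2026 (as cited in [6]).

[6] P.-C. Tseng and W.-H. Yu, "Integer projections and capacity: new upper bounds for binary codes," arXiv:2612.18146, 2026.

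[7] X. Liu, "Integer convolution kernels and strict improvements of the Delsarte linear programming bound for binary codes," arXiv:2612.34344, 2026.

[8] N. Alon, S. Friedland, and G. Kalai, "Regular subgraphs of almost regular graphs," *J. Combin. Theory Ser. B*, vol. 37, pp. 79–91, 1984.

[9] P. Amireddy, A. R. Behera, S. Srinivasan, and M. Sudan, "A near-optimal polynomial distance lemma over Boolean slices," arXiv:2507.03193, 2025.

[10] A. Bhattacharyya, S. Kopparty, G. Schoenebeck, M. Sudan, and D. Zuckerman, "Optimal testing of Reed–Muller codes," in *Proc. 51st IEEE FOCS*, 2010.
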